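# Correcting Only the Censored Demands Can Lose Almost All of the Revenue on a Single Flight Leg

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic approximation methods that learn integer protection levels for a single flight leg from sales data. Kunnumkal and Topaloglu (2007) give two such methods. The first adds a fictitious passenger to every demand observation. The second adds the passenger only when a fare class sells out, so it distorts the data less, and it performs better in their experiments. We ask whether it is also safer, and show that the opposite is true. With $n$ fare classes and $c$ seats, the first method eventually earns at least the fraction $1-(n-1)/c$ of the optimal revenue. The loss of the second method is bounded independently of $c$ when there are at most three fare classes. With four fare classes, it can lose nearly a fifth of the revenue on every flight. With seven, it can lose all but an arbitrarily small fraction. The demands in these examples are independent and stationary. Almost total loss is possible for every rule that replaces a censored observation by a fixed function of the sales and leaves the other observations alone.

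## 1 Introduction

An airline that sells the seats on a flight leg to fare classes arriving in increasing order of fares should protect a fixed number of seats from each class. When the demand distributions are unknown, these protection levels can be learned over successive flights. Kunnumkal and Topaloglu (2007) keep a real-valued estimate of each level, round it to an integer to control the sales, and adjust it by comparing the fare with the revenue obtained from a marginal seat. Their Algorithm 1 uses an optimal policy after finitely many flights with probability one (w.p.1). However, it needs to know whether a class that sold out would have bought one more seat, and sales data do not reveal this.

They offer two remedies. Algorithm 2 adds one passenger to the demand from every class, and eventually protects at most $n-j$ seats too many from class $j$. Algorithm 3 adds the passenger only to the classes that sold out. It is presented as a heuristic, and in their experiments it cannot be told apart from Algorithm 1. Its input always lies between the inputs of Algorithms 1 and 2, so one expects its error to be no larger than that of Algorithm 2.

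In this paper, we ask whether it is safe to leave the uncensored observations unchanged. The answer is no.

1. Algorithm 2 eventually earns at least $1-(n-1)/c$ times the optimal expected revenue (Proposition 3).
2. Algorithm 3 satisfies the same bound on the protection levels as Algorithm 2 when $n\le 3$. For any $n$, it is nearly optimal if the demand distributions are sufficiently spread out (Proposition 4).
3. With four fare classes, Algorithm 3 can protect at least $c-5$ seats too many and lose nearly a fifth of the revenue forever (Proposition 5). Thus, four is the smallest number of classes for which its loss can grow with the capacity at fixed fares.
4. With seven fare classes, its iterates can cycle forever while it earns an arbitrarily small fraction of the optimal revenue (Proposition 7). Adding a different number of passengers to the censored observations does not help (Corollary 8).

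The failure comes from the nonconcavity that Kunnumkal and Topaloglu (2007) point out. Each level is adjusted according to the value of one seat under the levels currently used for the later classes. When those levels are optimal, the value of a seat decreases with its number, and examining one seat is enough. Under Algorithm 3, the later levels can keep switching between nearby integers. Each level affects which later classes sell out, so the switches become correlated. The average value of one seat can then exceed that of a long range of seats below it. A level that rests on this seat protects the whole range without ever examining it.

Our negative results concern the worst case. They use widely separated fares and small step sizes, and they start with the cheapest class closed and all other levels optimal. They rule out a general guarantee for Algorithm 3, but they do not show that it fails on typical airline data.

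Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithms, and Section 5 gives the guarantees. Sections 6 and 7 treat four and seven fare classes.

## 2 Review of Other Related Literature

Brumelle and McGill (1993) and Talluri and van Ryzin (2004) cover the problem with known distributions. Other methods that adjust the protection levels after each flight are due to van Ryzin and McGill (2000) and Huh and Rusmevichientong (2014). The closest work is Kunnumkal and Topaloglu (2007), whose numbering of the algorithms we keep. They bound the protection levels of Algorithm 2 but not its revenue. To our knowledge, neither a guarantee nor a counterexample has been given for Algorithm 3.

Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) study, in inventory models, the value of knowing whether a discrete demand strictly exceeded the stock. Agarwal et al. (2024) show that sales data suffice for regret of order $\sqrt{K\log K}$ over $K$ flights in any fixed instance of the single-leg problem. The losses that we exhibit are therefore caused by the update rule and not by a lack of information.

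Replacing censored observations by larger numbers is called unconstraining; see Guo et al. (2012). It is well known that treating sales as demand can keep protection levels too low. Cooper et al. (2006) show that a wrong model of customer behavior can make the levels spiral down. In our examples, the demand model is correct and the cheapest class faces far too much protection.

Learning algorithms are known to oscillate around the surfaces on which their decisions switch; see Gopalan and Thoppe (2022). Banchio and Mantegazza (2022) show that the estimates of separate learners can become correlated and sustain outcomes that are not equilibria. Our four-class example shows a related effect among the coordinates of one algorithm. We control the noise through its partial sums, as in Kushner and Clark (1978).

## 3 Problem Formulation

There are $c$ seats and $n\ge2$ fare classes, which arrive in the order $1,\dots,n$ and pay $0<r_1<\dots<r_n$. The demands $D_1,\dots,D_n$ are independent and take values in $\{0,1,2,\dots\}$. A policy is an integer vector $Y$ with $c\ge Y_1\ge\dots\ge Y_n=0$. The remaining capacities are
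$$x_1=c,\qquad x_{j+1}=\max\{Y_j,\;x_j-D_j\}.$$
Class $j$ is offered $x_j-Y_j$ seats, and it *sells out* if $D_j\ge x_j-Y_j$. This includes the case where it is offered no seats. Its demand is censored exactly when it sells out. We write $R(Y)$ for the expected revenue of policy $Y$ and $R^*$ for the optimal expected revenue.

Let $\Delta_j(u)$ be the increase in the optimal expected revenue from classes $j,\dots,n$ when the number of seats goes from $u-1$ to $u$. We put $\Delta_{n+1}(u)=0$ for $u\ge1$, and $\Delta_j(u)=\infty$ for $u\le0$ and all $j$. It is standard that $\Delta_j$ is nonincreasing and
$$\Delta_j(u)=\mathbb E\,\max\big\{\Delta_{j+1}(u),\ \min\{r_j,\Delta_{j+1}(u-D_j)\}\big\}.\tag{1}$$
Furthermore, the level $Y_j$ is optimal when $\Delta_{j+1}(u)\ge r_j$ for $u\le Y_j$ and $\Delta_{j+1}(u)\le r_j$ for $Y_j<u\le c$; see Talluri and van Ryzin (2004).

It is convenient to use $G_j=\min\{r_j,\Delta_{j+1}\}$ for $1\le j\le n$ and $H_j=\min\{r_{j+1},\Delta_{j+1}\}$ for $0\le j<n$. These functions satisfy
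$$G_n(u)=r_n\mathbf 1(u\le0),\qquad H_j(u)=\mathbb E\,G_{j+1}(u-D_{j+1}),\qquad G_j=\min\{r_j,H_j\}.\tag{2}$$
To check the middle identity, note that both sides equal $r_{j+1}$ if $\Delta_{j+2}(u)\ge r_{j+1}$. Otherwise, both equal $\Delta_{j+1}(u)$ by (1). The optimal levels for a class $j<n$ are the integers in $[L_j,U_j]$, where
$$L_j=\max\{u\le c:H_j(u)>r_j\},\qquad U_j=\max\{u\le c:H_j(u)\ge r_j\}.$$
We put $L_n=U_n=0$. If $u\le U_{j+1}$, then $H_j(u)=r_{j+1}$ by (2). Hence $L_j\ge U_{j+1}$, and every choice of optimal levels is nested.

## 4 Stochastic Approximation Methods

Fix a policy $Y$, a demand vector $d$ and a class $j$. We say that seat $u$, carried past class $j$, is *sold* to the first class $i>j$ with
$$u-d_{j+1}-\dots-d_i\le Y_i.$$
Let $\rho_j(u;Y,d)=r_i$ in this case, and let $\rho_j(u;Y,d)=0$ if there is no such class. For $u>Y_{j+1}$, this is the extra revenue from offering $u$ seats instead of $u-1$ to classes $j+1,\dots,n$. Its mean $W_j(u)=\mathbb E\,\rho_j(u;Y,D)$ depends on $Y$. We have $W_n=0$ and
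$$W_j(u)=\mathbb E\big\{r_{j+1}\mathbf 1(z\le Y_{j+1})+W_{j+1}(z)\mathbf 1(z>Y_{j+1})\big\},\qquad z=u-D_{j+1}.\tag{3}$$

Flights $k=1,2,\dots$ have independent demand vectors $D^k$, each distributed as $D$. The algorithms keep real numbers $y^k_j$, which we call levels, starting from a policy $y^1$. On flight $k$, they use the policy $Y^k$ obtained by rounding $y^k$ to nearest integers with a fixed rule for ties. They keep $y_n^k=0$ and, for $j=n-1,\dots,1$, set
$$y_j^{k+1}=\max\Big\{\min\Big\{y_j^k+a_j\alpha^k\big[\rho_j(\lceil y_j^k\rceil;Y^k,d^k)-r_j\big],\ c\Big\},\ Y_{j+1}^{k+1}\Big\}.\tag{4}$$
This is the update of Kunnumkal and Topaloglu (2007). Their recursion is evaluated at $y_j^k$ instead of $\lceil y_j^k\rceil$, which gives the same value because $y_j^k\ge Y_{j+1}^k$ and the vectors $Y^k$ and $d^k$ are integer. The algorithms differ only in the input $d^k$.

**Algorithm 1** uses $d_j^k=D_j^k$.

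**Algorithm 2** uses $d_j^k=D_j^k+1$.

**Algorithm 3** uses $d_j^k=D_j^k+1$ if class $j$ sells out on flight $k$, and $d_j^k=D_j^k$ otherwise.

The updates of Algorithms 2 and 3 can be computed from the sales alone. We assume that $1\le a_j\le A$ for a constant $A$, and that $\alpha^k$ is deterministic, positive and nonincreasing, with $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. This covers the form used in their experiments, where $a_j=n-j+1$ and $\alpha^k=B/(B'+k)$ for constants $B$ and $B'$.

The following lemma identifies the step direction of Algorithm 3. It also shows that the number of passengers added to a censored observation is irrelevant, provided that it is at least one.

**Lemma 1** *Assume that $d_i=D_i$ for every class that does not sell out, and $d_i\ge x_i-Y_i+1$ for every class that does. Then $\rho_j(u;Y,d)=\rho_j(\min\{u,x_{j+1}\};Y,D)$ for all $u\le x_{j+1}+1$.*

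**Proof** Let $i$ be the first class after $j$ that sells out, or $i=n+1$ if there is none. For $j<\ell<i$, we have $d_\ell=D_\ell$ and $x_{\ell+1}=x_\ell-D_\ell>Y_\ell$.

If $u\le x_{j+1}$, then the two computations agree before class $i$. A seat that reaches a class $i\le n$ has number at most $x_i$ there, so it is sold under both $d$ and $D$.

If $u=x_{j+1}+1$, then neither seat $u$ under $d$ nor seat $x_{j+1}$ under $D$ is sold before class $i$. Both are sold to class $i$ when $i\le n$. □

Since $\lceil y_j^k\rceil\le Y_j^k+1\le x_{j+1}^k+1$, Algorithm 3 updates level $j$ with the true revenue of the seat
$$u_j^k=\min\{\lceil y_j^k\rceil,\ x_{j+1}^k\}\ \ge\ Y_j^k.$$
We say that level $j$ *examines* this seat. The seat is determined by the demands from classes $1,\dots,j$, which are independent of the later demands. Given the history $\mathcal F^k$ before flight $k$, the mean of the revenue term $\rho_j^k$ in (4) is therefore
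$$w_j^k=\mathbb E\{W_j(u_j^k)\mid\mathcal F^k\},$$
where $W_j$ is computed under $Y^k$.

## 5 Performance Guarantees

Section 5.1 gives the estimate on which our analysis of Algorithm 3 rests. Section 5.2 proves the positive results.

### 5.1 Preliminaries

We call $a_j(w_j^k-r_j)$ the *velocity* of level $j$. The *duration* of a set of flights is the sum of $\alpha^k$ over the set, and we always measure time in this way. A sample path is *$\delta$-regular from flight $K$* if
$$a_j\alpha^kr_n\le\delta\qquad\text{and}\qquad\Big|\sum_{m=k}^{\ell}a_j\alpha^m(\rho_j^m-w_j^m)\Big|\le\delta$$
for all $j$ and all $\ell\ge k\ge K$. The sums are increments of a martingale whose variance is at most $A^2r_n^2\sum_k(\alpha^k)^2$. By martingale convergence, w.p.1 the path is $\delta$-regular from some flight. By Doob's inequality, the probability that it is $\delta$-regular from flight 1 tends to one as $\sum_k(\alpha^k)^2\to0$.

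On a regular path, (4) gives
$$-\delta\ \le\ y_j^\ell-y_j^k-\sum_{m=k}^{\ell-1}\alpha^ma_j(w_j^m-r_j)\ \le\ \delta.\tag{5}$$
Here, the left inequality holds if $y_j^m<c$ for $k<m\le\ell$, and the right one holds if $y_j^m>Y_{j+1}^m$ for $k<m\le\ell$.

**Lemma 2** *Assume that the path is $\delta$-regular from flight $k$. Let $s$ be the duration of flights $k,\dots,\ell-1$, and let $b\in[0,c]$.*

*(a) Assume that $Y_{j+1}\le b$ on flights $k,\dots,\ell$, and that the velocity of level $j$ is at most $v$ on those of the flights $k,\dots,\ell-1$ with $y_j>b$. Then $y_j^\ell\le\max\{y_j^k+vs,\ b+[v]^+s\}+2\delta$.*

*(b) Assume that the velocity of level $j$ is at least $v$ on those of the flights $k,\dots,\ell-1$ with $y_j<b$. Then $y_j^\ell\ge\min\{y_j^k+vs,\ b-[-v]^+s\}-2\delta$.*

**Proof** For (a), let $m$ be the last of the flights $k,\dots,\ell$ with $y_j^m\le b$. If there is none, then the right inequality in (5) gives the result. If $m=\ell$, then there is nothing to prove. Otherwise, $y_j^{m+1}\le b+\delta$, and we apply (5) from flight $m+1$. For (b), use the last flight with $y_j^m\ge b$ and the left inequality. □

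### 5.2 Guarantees for Algorithms 2 and 3

Kunnumkal and Topaloglu (2007, Proposition 5 and the paragraph after it) prove that under Algorithm 1, w.p.1, $L_j\le Y_j^k\le U_j$ for all $j$ and all large $k$. This yields a revenue guarantee for Algorithm 2.

**Proposition 3** *Assume that $c\ge n$. Under Algorithm 2, w.p.1, $R(Y^k)\ge[1-(n-1)/c]\,R^*$ for all large $k$.*

**Proof** Algorithm 2 is Algorithm 1 for the demands $D_j+1$, so $Y=Y^k$ is eventually optimal for these demands. By (2), the shift in the demands replaces $H_j(u)$ by $H_j(u-n+j)$. In particular, $Y_j\ge n-j$. Let
$$c'=c-n+1,\qquad Z_j=\min\{c',\,Y_j-n+j\}.$$
For $j<n$, we have $H_j(u)\ge r_j$ for $u\le Z_j$ and $H_j(u)\le r_j$ for $Z_j<u\le c'$. Thus, $Z$ is an optimal policy for the true demands with $c'$ seats.

We have $c-Y_1=c'-Z_1$ and $Y_j-Y_{j+1}\ge Z_j-Z_{j+1}$. The number of seats offered to class $j+1$ equals the number offered to class $j$ and left unsold, plus the difference between the two protection levels. By induction, $Y$ with $c$ seats offers every class at least as many seats as $Z$ with $c'$ seats. Hence $R(Y)\ge\sum_{u=1}^{c'}\Delta_1(u)\ge(c'/c)R^*$. □

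The next proposition gives conditions under which Algorithm 3 is also safe. Let $p_j=\max_u\mathbb P\{D_j=u\}$.

**Proposition 4** *Under Algorithm 3, w.p.1, the following hold for all large $k$.*

*(a) We have $Y_j^k\ge L_j$ for all $j$.*

*(b) We have $Y_j^k\le U_j+n-j$ for $j\ge n-2$. If $n\le3$, then $R(Y^k)\ge R^*-(n-1)r_n$.*

*(c) We have $R(Y^k)\ge\big[1-\sum_{j=2}^np_jr_j/r_{j-1}\big]R^*$.*

**Proof** We start from a flight from which the path is $1/8$-regular. Comparing (2) and (3), backward induction gives $W_j\ge H_j$ under every policy. If $y_j^k<L_j$, then $u_j^k\le L_j$, so that $w_j^k\ge H_j(L_j)>r_j$. Lemma 2(b) with $b=L_j$ proves (a).

The upper bounds use the following observation.

(∗) *If $m$ is an integer such that, for all large $k$, we have $Y_{j+1}^k\le m+1$ and $W_j(u)<r_j$ under $Y^k$ for $m<u\le c$, then $Y_j^k\le m+1$ for all large $k$.*

This is trivial if $m+1\ge c$. Otherwise, $y_j^k>m+1$ implies $u_j^k>m$. There are finitely many policies, so the velocity on such flights is bounded above by a negative constant. Lemma 2(a) with $b=m+1$ gives (∗).

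Since $W_{n-1}=H_{n-1}$, observation (∗) with $m=U_{n-1}$ shows that eventually $L_{n-1}\le Y_{n-1}^k\le U_{n-1}+1$. For such a policy and $z\le c$,
$$r_{n-1}\mathbf 1(z\le Y_{n-1})+H_{n-1}(z)\mathbf 1(z>Y_{n-1})\le G_{n-1}(z-1).$$
Thus, $W_{n-2}(u)\le H_{n-2}(u-1)$ for $u\le c$ by (3). Observation (∗) with $m=U_{n-2}+1$ gives $Y_{n-2}^k\le U_{n-2}+2$.

Now let $n\le3$ and compare $Y^k$ with the optimal policy whose levels are $\min\{Y_j^k,U_j\}$. Each remaining capacity under $Y^k$ exceeds its counterpart by between $0$ and $n-1$. The revenue on a flight is
$$r_1c+\sum_{j<n}(r_{j+1}-r_j)x_{j+1}-r_nx_{n+1},$$
which proves (b). Part (c) is proved in Appendix A. □

## 6 Four Fare Classes

We now show that Proposition 4(b) does not extend to a fourth class.

**Proposition 5** *Given $\varepsilon>0$ and $A\ge1$, there are four fares such that, for every sufficiently large $c$, there are independent demands with $U_1\le5$ and the following property. Start Algorithm 3 with $y_1^1=c$ and all other levels optimal. As $\sum_k(\alpha^k)^2\to0$, the probability that*
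$$Y_1^k=c\quad\text{and}\quad R(Y^k)\le(4/5+\varepsilon)R^*\qquad\text{for all }k$$
*tends to one.*

Let $\beta\in(0,1/12)$, $\theta=1/(8A)$ and $c\ge6$. For a large number $N$, we use the instance below. Each demand is zero with the remaining probability.

| class | fare | demand |
|---|---|---|
| 1 | $\theta(5/4-2\beta)$ | $c$ with probability 1 |
| 2 | $1$ | $c$ with probability $\beta\theta$, and $c-3$ with probability $\theta$ |
| 3 | $N$ | $2$ with probability $t=(1-\beta)/N$ |
| 4 | $N^3$ | $3$ with probability $\gamma=1/(2N^3)$ |

Put $\sigma=t(N-1/2)$, which lies in $[1-2\beta,1)$ for large $N$. From (2), we have $H_3(1)=H_2(3)=1/2$, $H_2(2)=1/2+\sigma$ and $H_1(6)\le(1+\beta)\theta<r_1$. Thus, $U_1\le5$ and the initial point is $(c,2,0,0)$.

The idea is as follows. When $Y_2=2$, class 4 is sometimes left without seats, and its fictitious passenger quickly lifts $Y_3$ to one. When $Y_2=3$, this cannot happen, and $Y_3$ drops to zero. The pair $(Y_2,Y_3)$ spends about half of the time at $(2,1)$ and half at $(3,0)$. Given $D_2=c-3$, seat $c$ is worth about $3/2$ in the first state and $1$ in the second, whereas every lower seat is worth $1$ in both.

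**Proof** The constants in $O(\cdot)$ depend only on $\beta$ and $A$. Let $\delta=N^{-3}$ and consider a path that is $\delta$-regular from flight 1. We show by induction over the flights that
$$Y_1=c,\qquad 3/2<y_2\le3,\qquad y_3\le1.\tag{6}$$
Assume that (6) holds up to some flight. All intervals below consist of flights up to this one, so our bounds on the levels also cover the next flight. For an interval of duration $s$, let $T_{pq}$ be the duration of its flights with $(Y_2,Y_3)=(p,q)$.

**Part 1.** We compute the mean directions under (6). If $Y_3=1$, then level 3 examines seat 1, so $w_3=1/2$. If $(Y_2,Y_3)=(2,0)$, then $x_4=0$ with probability $\beta\theta t$, so $w_3\ge\beta\theta tN^3$.

By (3), we have $W_2(2)=1/2+\sigma$ and $W_2(3)=1/2+\sigma Y_3$. Hence, $w_2\le3/2$ always, $w_2=1/2$ in state $(3,0)$, and $w_2>1$ when $y_2\le2$.

Level 1 examines seat $c$, which is never sold when $D_2=0$. Therefore,
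$$w_1=\beta\theta+\theta\big[\mathbf 1(Y_2=3)+(1/2+\sigma Y_3)\mathbf 1(Y_2=2)\big].\tag{7}$$

**Part 2.** We show that the states $(2,0)$ and $(3,1)$ are rare. Lemma 2 gives $y_3\le1/2+2\delta$ and $y_2\ge2-2\delta$. By (5), every run of consecutive flights with $Y_3=1$ has duration $O(\delta)$.

Applying (5) to level 3 over any interval gives $\beta\theta tN^3\,T_{20}-Ns\le2$. Thus, $T_{20}=O((s+1)/N)$. Appendix B shows that the same bound holds for $T_{31}$ on all intervals at once, outside an event whose probability tends to zero with $\sum_k(\alpha^k)^2$. We discard that event and obtain
$$T_{20}+T_{31}=O\big((s+1)/N\big).\tag{8}$$

**Part 3.** We complete the induction. Over an interval on which $Y_2=3$, level 2 rises by at most $a_2(-s/2+T_{31})+\delta$. This is at most $O(1/N)$ by (8), so $y_2\le5/2+O(1/N)<3$.

Over any interval, level 2 falls by less than $3/2$. By (5), we have $-2\le-s/2+T_{20}+T_{21}+T_{31}$, and so
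$$T_{21}\ge s/2-2-O\big((s+1)/N\big).$$
Using (7) and $1/2-2\beta\le\sigma-1/2<1/2$, the sum of $\alpha^k(w_1^k-r_1)$ over the interval is at least
$$\theta\big[s+(\sigma-1/2)T_{21}-T_{20}/2\big]-r_1s\ \ge\ \theta\big[\beta s-1-O((s+1)/N)\big]\ \ge\ -2\theta$$
for large $N$. Applying (5) after the last flight with $y_1=c$, we get $y_1\ge c-2A\theta-2\delta>c-1/2$. Thus, (6) holds on all flights.

Finally, a policy with $Y_1=c$ earns nothing from class 1, at most $(1+\beta)\theta c$ from class 2, and at most $4$ from the other classes. Selling every seat to class 1 shows that $R^*\ge r_1c$. Hence,
$$\frac{R(Y^k)}{R^*}\le\frac{1+\beta}{5/4-2\beta}+\frac{4}{r_1c},$$
and it remains to take $\beta$ small and $c$ large. □

## 7 Seven Fare Classes

This section proves our main result.

**Proposition 7** below shows that the fraction $4/5$ can be replaced by any positive number. Section 7.1 describes the instance, Section 7.2 analyzes the iterates, and Section 7.3 treats general unconstraining rules.

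### 7.1 The Instance

Let $0<\theta\le1/(8A)$ and $c\ge8$. For a large number $N$, we use the instance below. Each demand is again zero with the remaining probability.

| class | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| fare | $1$ | $2$ | $N$ | $N^2$ | $N^3$ | $N^6$ | $N^{16}$ |
| demand | $c$ | $c-4$ | $1$ | $1$ | $0$ | $1$ | $0$ |
| probability | $1/2$ | $\theta$ | $1$ | $\theta$ | $1$ | $N^{-7}$ | $1$ |

By (2), the optimal policy is $(2,2,1,0,0,0,0)$. We start from $(c,2,1,0,0,0,0)$.

The iterates repeat the following cycle. Level 1 falls slowly until it releases one seat to class 1. Later classes then begin to sell out, and their fictitious passengers raise $Y_6$ to one and $Y_5$ to two. The nesting in (4) lifts levels 4 and 3 to two. For a short time, seat $c$ has a very large value, which pushes level 1 back up. Level 2 does not react, because the seat that it examines is sold to class 3 at a much lower fare. The later levels then fall back, and the cycle starts again.

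We show that the iterates stay in the region
$$y_1>c-1,\qquad Y_2\le3,\qquad Y_3\le2.\tag{9}$$
The next lemma collects the mean directions in this region.

**Lemma 6** *Assume that (9) holds. Then $w_1,w_2,w_3\le N^2$ and $w_4\le N^3$. Furthermore:*

*(a) Let $Y_1=c-1$ and $Y_4\le1$. If $Y_6=0$, then $w_6\ge\theta^2N^9/2$. If $Y_6=1$, then $w_5\ge\theta^2N^6/2$.*

*(b) Let $Y_4=2$. Then $w_1\ge\theta^2N^2/2$. If $y_2\le3$, then $w_2=N$. If $y_3>2$, then $w_3\le2\theta N^2+1/N$.*

*(c) Let $Y_1=c$ or $Y_4=2$, and let $j\in\{4,5,6\}$. If $Y_{j+1}\le1$ and $y_j>Y_{j+1}$, then $w_j\le1/N$.*

*(d) Let $Y_1=c$ and $Y_4\le h$, where $h\in\{0,1\}$. Then $w_1\le1/N$. If $y_3>h+1$, then $w_3\le1/N$. If $Y_3\le h+1$ and $y_2>h+2$, then $w_2\le1/N$.*

**Proof** For $j\in\{4,5,6\}$, a seat $u>Y_{j+1}$ carried past class $j$ can only be sold to class 6, and only if $D_6=1$. Hence, $W_j(u)\le1/N$ for such a seat. By (3),
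$$W_3(u)\ \begin{cases}=N^2&\text{if }u\le Y_4,\\ \in[\theta N^2,\ \theta N^2+1/N]&\text{if }u=Y_4+1,\\ \le1/N&\text{if }u\ge Y_4+2,\end{cases}\qquad W_2(u)=\begin{cases}N&\text{if }u\le Y_3+1,\\ W_3(u-1)&\text{otherwise.}\end{cases}$$
Seats $c-1$ and $c$, carried past class 1, are never sold when $D_2=0$. Thus, $W_1(c)=\theta W_3(3)$ and $W_1(c-1)\le\theta N^2$. This gives the general bounds.

For (a), the event $\{D_1=c,\ D_2=c-4,\ D_4=1\}$ has probability $\theta^2/2$. On this event, $x_3=3$, $x_4=2$ and $x_5=x_6=1$. If $Y_6=1$, then level 5 examines seat 1, which is sold to class 6. If $Y_6=0$ and also $D_6=1$, then level 6 examines seat 0, and $W_6(0)=N^{16}$.

For (b), we have $Y_3=2$. Level 1 examines seat $c$ with probability at least $1/2$. If $y_2\le3$, then level 2 examines a seat $u\le Y_3+1$. If $y_3>2$, then level 3 examines seat 3 unless $D_2=c-4$.

If $Y_1=c$, then $x_3\ge4$ and $x_4\ge3$. If $Y_1=c$ or $Y_4=2$, then $x_5=x_6\ge2$ and $x_7\ge1$. In (c), level $j$ therefore examines a seat above $Y_{j+1}$. In (d), level 1 examines seat $c$, level 3 examines a seat $u\ge h+2$, and level 2 examines a seat $u\ge h+3$. The formulas above give the results. □

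### 7.2 Analysis of the Cycle

**Proposition 7** *Given $\varepsilon>0$ and $A\ge1$, there are seven fares such that, for every sufficiently large $c$, there are independent demands with the following property. Start Algorithm 3 with $y_1^1=c$ and all other levels optimal. As $\sum_k(\alpha^k)^2\to0$, the probability that the iterates do not converge and*
$$R(Y^k)\le\varepsilon R^*\qquad\text{for all }k$$
*tends to one.*

**Proof** Take $\theta=\min\{\varepsilon/5,\,1/(8A)\}$, $\kappa=\theta^2/(7A)$ and $\delta=N^{-20}$. The constants in $O(\cdot)$ depend only on $\theta$ and $A$, and $N$ is large in terms of these. Consider a path that is $\delta$-regular from flight 1. Since $w_6=0$ whenever $Y_6\ge1$, Lemma 2(a) gives $y_6\le1/2+2\delta$ and $Y_6\le1$ on all flights.

We call a flight *ready* if
$$Y_1=c-1,\qquad y_1\ge c-\tfrac12-\delta,\qquad y_2\le3-\kappa,\qquad y_3\le\tfrac54,\qquad y_4,y_5,y_6\le\tfrac14.$$
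Parts 1 to 3 show that every ready flight is followed by another, with (9) holding in between. Part 4 shows that there is a first ready flight and bounds the revenue.

**Part 1.** Let $k_0$ be ready. Let $k_1\le\infty$ be the first later flight on which $Y_4\ge2$ or (9) fails. Consider an interval that starts at $k_0$ and ends before $k_1$, and let $s$ be its duration. For $i=0,1$, let $T_i$ be the duration of its flights with $Y_1=c-1$ and $Y_6=i$.

By Lemma 6, we have $w_1-r_1\le-1/2$ when $Y_1=c$, and $w_1-r_1\le N^2$ otherwise. On the last flight of the interval with $Y_1=c$, if there is one, $y_1\ge c-1/2\ge y_1^{k_0}$. Applying (5) up to that flight shows that the flights with $Y_1=c$ have duration at most $2N^2(T_0+T_1)+3\delta$. Hence,
$$s\le3N^2(T_0+T_1)+3\delta.$$
Levels 5 and 6 are at most $3/2+\delta$ up to and including flight $k_1$. By (5) and Lemma 6(a),
$$\tfrac12\theta^2N^9\,T_0-N^6s\le2,\qquad\tfrac12\theta^2N^6\,T_1-N^3s\le2.$$
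The three inequalities give $s=O(N^{-4}+s/N)$, so $s=O(N^{-4})$. In particular, $k_1$ is finite.

The velocities of levels 1 to 4 are $O(N^3)$. By Lemma 2, we have $y_4\le1+O(1/N)$ and $y_3\le5/4+O(1/N)$ before flight $k_1$. On flight $k_1$, we have $Y_5\le2$, so (4) gives $y_4,y_3\le2$. Lemma 2 also gives
$$y_1^{k_1}\ge c-1/2-O(1/N),\qquad y_2^{k_1}\le3-\kappa+O(1/N).\tag{10}$$
Thus, (9) holds on flight $k_1$, and so $Y_4^{k_1}=2$. This can only be caused by the outer maximum in (4). It follows that $y_4^{k_1}=y_3^{k_1}=2$.

**Part 2.** Let $k_2$ be the first flight after $k_1$ on which $Y_4\le1$ or (9) fails. From $k_1$ until just before $k_2$, we have $Y_3=Y_4=2$.

By Lemma 6(c), the velocity of level 5 is at most $-N^3/2$ when $y_5>1$. Since $y_5^{k_1}\le3/2+\delta$, Lemma 2(a) shows that $Y_5\le1$ after time $O(\delta)$. Level 4 rises by $O(N^3\delta)$ in this time. Afterwards, its velocity is at most $-a_4(N^2-1/N)$, again by Lemma 6(c). Therefore, $k_2$ is finite, and the duration $s$ of flights $k_1,\dots,k_2-1$ satisfies
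$$s\le\frac{1+O(1/N)}{2a_4N^2}.$$

We now use Lemmas 2 and 6(b) on these flights.

- When $y_3>2$, the velocity of level 3 is at most $2A\theta N^2\le N^2/4$. Hence, $y_3\le9/4$.
- While $y_2\le3$, the velocity of level 2 is $O(N)$. By (10), it stays below $3-\kappa+O(1/N)$.
- The velocity of level 1 is at least $a_1(\theta^2N^2/2-1)>0$. Hence, $y_1\ge c-1/2-O(1/N)$.

Thus, (9) holds on flight $k_2$, and so $y_4^{k_2}\le3/2$. The velocity of level 4 is never below $-a_4N^2$, so (5) gives $s\ge(1/2-\delta)/(a_4N^2)$. Lemma 2 then yields
$$y_1^{k_2}\ge c-\frac12+\frac{a_1\theta^2}{5A},\qquad y_5^{k_2}\le1+2\delta.\tag{11}$$

**Part 3.** Let $k_3$ be the first flight after $k_2$ on which $Y_1<c$ or (9) fails. The bounds in this part hold up to and including flight $k_3$, and time is counted from $k_2$.

By Lemmas 6(c) and 2(a) with $b=1$, we have $Y_5\le1$ throughout, and $Y_4\le1$ after time $O(\delta)$. Levels 2 and 3 rise by $O(N^2\delta)$ in this time. Lemma 6(d) with $h=1$ and Lemma 2(a) then give $y_3\le9/4+O(1/N)$ and $y_2\le3+2\delta$ throughout. They also show that level 1 has velocity at most $-1/2$, so $k_3$ is finite. Since $y_1^{k_3}\ge c-1/2-\delta$, condition (9) holds on flight $k_3$, and $Y_1^{k_3}=c-1$.

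The velocity of level 1 is never below $-a_1$. By (11) and Lemma 2(b), the duration of flights $k_2,\dots,k_3-1$ is at least $\theta^2/(6A)$.

Apply Lemmas 6(c) and 2(a) with $b=0$ to levels 6, 5 and 4 in turn. After time $O(N^{-2})$, all three are at most $2\delta$. By Lemma 6(d) with $h=0$, we then have $y_3\le1+2\delta$ after time $O(1/N)$. From that point, the velocity of level 2 is at most $-1$ whenever $y_2>2$. Consequently,
$$y_2^{k_3}\le3-\frac{\theta^2}{6A}+O(1/N)\le3-\kappa,$$
and flight $k_3$ is ready.

**Part 4.** Start from $(c,2,1,0,0,0,0)$. As long as $Y_1=c$, Lemmas 2(a), 6(c) and 6(d) with $h=0$ keep each of the levels $6,5,4,3,2$ at most $2\delta$ above its initial value. Level 1 has velocity at most $-1/2$. Therefore, there is a first flight with $Y_1=c-1$, and it is ready.

It follows that (9) holds on all flights. Level 4 equals $2$ infinitely often and is at most $1/4$ infinitely often, so the iterates do not converge.

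A policy with $Y_1\ge c-1$ earns at most $1$ from class 1, at most $2\theta c$ from class 2, and $O(N^2)$ from the other classes. Offering every seat to class 1 shows that $R^*\ge c/2$. Hence, $R(Y^k)/R^*\le4\theta+O(N^2/c)\le\varepsilon$ for large $c$. □

On the same instances, Algorithm 2 eventually earns at least $(1-6/c)R^*$ by Proposition 3. We also note that in Part 3, every level examines the seat $\lceil y_j\rceil$, so Algorithm 3 takes exactly the steps that Algorithm 1 would take. The two update rules differ on only a fraction $O(N^{-2})$ of each cycle.

### 7.3 General Unconstraining Rules

An *unconstraining rule* is an integer-valued function $g$ on the nonnegative integers with $g(q)\ge q$. It feeds update (4) with $d_j=g(q)$ if class $j$ sells out after buying $q$ seats, and with $d_j=D_j$ otherwise.

**Corollary 8** *Fix an unconstraining rule and $\varepsilon\in(0,1)$. For every sufficiently large $c$, there are an instance with at most seven fare classes and an initial policy such that the probability that $R(Y^k)\le\varepsilon R^*$ for all $k$ tends to one as $\sum_k(\alpha^k)^2\to0$. The fares do not depend on $c$.*

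**Proof** There are two cases.

**Case 1.** Assume that $g(q)>q$ for all $q$. By Lemma 1, the iterates are those of Algorithm 3, and Proposition 7 applies.

**Case 2.** Assume that $g(q)=q$ for some $q$. Take two classes with fares $\varepsilon/2$ and $1$, demands $D_1=D_2=c$, and $y_1^1=q$. If $q<y_1<q+1/2$, then class 2 buys $q$ seats and $d_2=q$. Seat $q+1$ appears to be unsold, so $y_1$ falls. When all steps are smaller than $1/2$, we therefore have $Y_1^k\le q$ for all $k$. Thus, $R(Y^k)\le\varepsilon c/2+q$, whereas $R^*=c$. □

## 8 Conclusions

Adding a passenger to observations that were not censored looks like a needless error, but it is what makes Algorithm 2 safe. The inputs of Algorithm 2 are independent demands whose distributions do not depend on the policy, so it solves a nearby problem exactly. When only the censored observations are corrected, the inputs depend on the protection levels. The resulting feedback has a bounded cost with three fare classes. It can cost nearly a fifth of the revenue with four, and almost all of it with seven.

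Two questions remain open. We have not determined the exact worst-case loss of Algorithm 3 with four, five or six fare classes. We also do not know whether it can suffer a loss proportional to the capacity when all of the levels start at their optimal values and the step sizes are small.

## A Appendix: Proof of Proposition 4(c)

Let $\lambda_n=1$ and $\lambda_j=\lambda_{j+1}-p_{j+1}r_{j+1}/r_j$. We need to show that $R(Y^k)\ge\lambda_1R^*$, so we may assume that $\lambda_1>0$. We take $k$ large enough for part (a) to hold.

We first show by backward induction that $G_j(Y_j^k)\ge\lambda_jr_j$ for all large $k$. This holds for $j=n$. Assume that it holds for all classes after $j$. We claim that
$$W_i(u)\le H_i(u)/\lambda_{i+1}\qquad\text{for }u\le c\text{ and }i=n-1,\dots,j.$$
The claim holds with equality for $i=n-1$. For smaller $i$, consider the two terms in (3). If $z\le Y_{i+1}$, then $r_{i+1}\le G_{i+1}(z)/\lambda_{i+1}$ by the induction assumption. If $Y_{i+1}<z\le c$, then $H_{i+1}(z)=G_{i+1}(z)$ by part (a), so the claim for $i+1$ gives $W_{i+1}(z)\le G_{i+1}(z)/\lambda_{i+1}$. Taking expectations and using (2) proves the claim.

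Let $m=\max\{u\le c:H_j(u)\ge\lambda_{j+1}r_j\}$. Since $H_j\ge G_{j+1}$, we have $m\ge Y_{j+1}^k$. The claim and (∗) give $Y_j^k\le m+1$ for all large $k$. The function $G_{j+1}$ is nonincreasing with values in $[0,r_{j+1}]$, so
$$H_j(m)-H_j(m+1)=\sum_q\mathbb P\{D_{j+1}=q\}\big[G_{j+1}(m-q)-G_{j+1}(m+1-q)\big]\le p_{j+1}r_{j+1}.$$
Hence $H_j(Y_j^k)\ge\lambda_jr_j$, which completes the induction.

Now write $Y=Y^k$, and put $Y_0=c$ and $r_0=0$. For $u\in\{1,\dots,c\}$, choose $j$ with $Y_{j+1}<u\le Y_j$. If the protection levels $Y$ are used with $u$ or $u-1$ initial seats, then classes $1,\dots,j$ receive nothing. The $u$-th seat therefore adds $W_j(u)\ge H_j(u)$ to the expected revenue.

Since $u>L_{j+1}$, (1) gives $\Delta_{j+1}(u)=H_j(u)$. It also gives
$$\Delta_1(u)\le\max\{r_j,\Delta_{j+1}(u)\}\le H_j(u)/\lambda_1,$$
where the last inequality uses $H_j(u)\ge\lambda_1r_j$. Summing over $u$ yields $R(Y)\ge\lambda_1R^*$. □

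## B Appendix: The Bound on $T_{31}$ in Proposition 5

We call a flight with $D_4=3$ a *rush*. Divide the flights into consecutive blocks, each ending with a rush. For block $i$, let $\bar\alpha_i$ be the step size of the rush just before the block, or $\alpha^1$ for the first block. All step sizes in the block are at most $\bar\alpha_i$.

By Doob's inequality, with probability tending to one, the sum of $\alpha^k[\mathbf 1(D_4^k=3)-\gamma]$ over every interval is at most $\delta$. Fix an interval of duration $s$, and let $\Lambda$ be the sum of $\bar\alpha_i$ over the blocks that meet it. Then
$$\Lambda\le\gamma s+2\delta=O\big((s+1)N^{-3}\big).\tag{12}$$
The *tail* of a block starts with its first flight with $Y_2=2$, if there is one, and the *head* consists of the flights before the tail. We bound the contributions of the heads and the tails to $T_{31}$ separately.

**Heads.** Consider a maximal run $e+1,\dots,\ell$ of flights with $Y_3=1$ that meets a head. Each run has duration $O(\delta)$. We may therefore ignore the at most two runs for which $e,\dots,\ell$ is not contained in the interval.

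We have $y_3^{e+1}\le1/2+a_3\alpha^eN^3$ and $y_3^\ell\ge1/2$. During the run, the step direction of level 3 is $N^3\mathbf 1(D_4=3)-N$. The duration of the run is therefore at most
$$(N^2+1)\Big[\alpha^e+\sum_{e<k<\ell}\alpha^k\mathbf 1(D_4^k=3)\Big].$$

Level 3 rose on flight $e$ from a positive value. Hence, either $e$ is a rush, or $x_4^e=0$, which requires $Y_2^e=2$. In both cases, any head flight after $e$ lies in a later block. The run thus contains the first flight of the block that follows the block of $e$. It follows that different runs have their flights $e$ in different blocks. The heads contribute at most $2(N^2+1)\Lambda+O(\delta)$.

**Tails.** Let $f$ be the first flight in the tail of block $i$, so that $y_2^f\le5/2$. Under (6), on a flight that is not a rush, the step direction of level 2 is at most $N\mathbf 1(D_3=2)-1$. If $Y_2^\ell=3$ on a flight $\ell>f$ in the same block, then
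$$\sum_{k=f}^{\ell-1}\alpha^k\big[N\mathbf 1(D_3^k=2)-1\big]\ge0.\tag{13}$$
Let $Q_i$ be the total duration of the flights $\ell>f$ in block $i$ that satisfy (13), with $Q_i=0$ if there is no tail. This random variable is defined whether or not (6) holds.

Let $S_\ell=\sum_{k=f}^{\ell-1}\alpha^k$. Given $\mathcal F^f$, the terms in (13) are independent, and their sum has mean $-\beta S_\ell$. By Hoeffding's inequality, (13) has conditional probability at most $\exp\{-2\beta^2S_\ell/(N^2\bar\alpha_i)\}$. Using Minkowski's inequality and $\alpha^\ell\le S_\ell-S_{\ell-1}$, we get
$$\mathbb E\{Q_i^2\mid\mathcal F^f\}^{1/2}\le\sum_{\ell>f}\alpha^\ell e^{-\beta^2S_\ell/(N^2\bar\alpha_i)}\le\int_0^\infty e^{-\beta^2S/(N^2\bar\alpha_i)}\,dS=\frac{N^2\bar\alpha_i}{\beta^2}.$$

Center each $Q_i$ at its conditional mean given the history before block $i$. This mean is at most $N^2\bar\alpha_i/\beta^2$. The partial sums of the centered variables form a martingale with variance at most $2(N/\beta)^4\sum_k(\alpha^k)^2$. By Doob's inequality, with probability tending to one, all of these partial sums are at most $\delta/2$ in absolute value. The tails then contribute at most $N^2\Lambda/\beta^2+\delta$.

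Adding the two contributions and using (12), we obtain $T_{31}=O((s+1)/N)$. □
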